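\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Tc}{\mathcal{T}}

\title{Long-horizon market making in a symmetric microstructural order book: explicit value and optimal price manipulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the market-making problem of Abergel, Hur\'e and Pham over a long horizon $T$. The order book has a finite moving frame, price-time priority and bid-ask symmetry. Limit and market orders arrive with positive, bounded, state-dependent intensities, to which a subcritical exponential Hawkes term may be added. Cancellation rates are comparable to queue sizes. The intensities may depend on the volumes posted by the market maker, but not on her ranks. We prove that her optimal expected wealth, after liquidation and a quadratic terminal penalty, is $cT^2+O(T)$. The constant $c$ is given by an explicit integral of the value of an ergodic problem that involves neither time nor inventory. It is positive for every such choice of intensities, even if she holds at most one order per side and no intensity depends on her orders. Spread revenue and fees affect only the remainder.

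The leading term is earned by moving the price. We give a feedback strategy that is optimal up to $O(T)$, and we show that every asymptotically optimal strategy drives inventory and price, both of order $T$, along one deterministic curve or its mirror image. A small running penalty $\gamma$ on the squared inventory does not remove the effect: the long-run value is then of order $1/\gamma$, with an explicit constant.
\end{abstract}

\section{Introduction}

On an electronic exchange, a market maker keeps buy and sell orders waiting in the queues of a limit order book. Her business is meant to be the collection of the spread. Her income should therefore be proportional to time, and her inventory should stay close to zero. Strategies for this business are now often computed inside models that simulate the book order by order. It is important to know what the optimizer of such a model does when the horizon contains many events, as a trading day does.

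In the approach of \citet{AS08} and \citet{GLF13}, the reference price is an exogenous martingale and executions occur at a rate that depends on the quotes. The long-horizon solution is well understood there, and it agrees with the picture above. In the microstructural models of \citet{CST10}, \citet{AJ13,AJ15} and \citet{HLR15}, the price is instead produced by the queues. \citet{AHP20} posed the market-making problem in such a model, keeping track of the rank of each of the market maker's orders. They characterized the value function as the fixed point of a Bellman operator and approximated it by quantization. Related control problems were treated by \citet{LMR18} and \citet{LA18}. The fixed point characterization does not tell how the value grows with the horizon, nor what the optimal strategy looks like.

Another line of work asks whether a trader can profit from her own price impact. \citet{HS04} showed that permanent impact must be linear if quasi-arbitrage is excluded. In the setting of \citet{G10}, a permanent impact that is nonlinear in the trading speed allows round trips whose gain is quadratic in their duration. See \citet{C07} for a tick-by-tick criterion and \citet{L26} for recent results on transient impact. \citet{CJW20} and \citet{CCG23} studied spoofing in models where a volume imbalance drives the order flow, and \citet{ORS24} modeled the impact of passive orders. In these works the response of the price is specified by the modeler, whereas in a microstructural model it follows from the matching rule.

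In this paper we solve the problem of \citet{AHP20} up to an error linear in the horizon. We do so for symmetric books with Markov or exponential Hawkes arrivals, under the assumptions of Section~\ref{sec:model}. Let $Y$ be the inventory and $P$ the mid-price, and let $H(x)$ be the largest long-run growth rate of $\E[P_t+xY_t]$ that the market maker can produce. Starting from zero inventory, her value is
\begin{equation}\label{eq:intro}
V(T)=\frac{T^2}{2\displaystyle\int_{-2\bar\eta}^{\infty}H(x)^{-2}\,dx}+O(T),
\end{equation}
where $\bar\eta$ is the terminal penalty plus a liquidation cost. We prove that $H$ never vanishes, so that the integral is finite. This holds even when the intensities ignore the market maker, as in the theoretical part of \citet{AHP20}. We also obtain the value for any initial inventory, and a strategy that attains it with the same accuracy. The order of the remainder cannot be improved, and no smoothness of $H$ is needed. The function $H$ must still be computed on the state space of the book, but time, cash, price and inventory have been eliminated.

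We then describe what the optimizer does. Every asymptotically optimal strategy takes a position of order $T$ and moves the price by an amount of order $T$, along an explicit curve. Fees, terminal penalties and small running penalties do not prevent this. To our knowledge, neither the growth rate of the value nor the shape of the optimal strategies was known for this problem.

Three classical ideas enter the proofs: the contraction argument of \citet{HM11}, the perturbed test function of \citet{E89}, and the isoperimetric problem in a normed plane, solved by \citet{B47}, which is what our limit problem turns out to be. The positivity of $H$ is a microstructural form of the Huberman--Stanzl principle.

Section~\ref{sec:model} sets up the model. Section~\ref{sec:main} states and proves the main results, and Section~\ref{sec:shape} identifies the optimal trajectories. Section~\ref{sec:ext} treats a running penalty and general finite-state simulators. The appendix contains the stability estimates.

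\section{Model setup}\label{sec:model}

\subsection{The order book}

We use the moving frame of \citet{AJ13}, with tick and lot size equal to one. Let $pb<pa$ be the best quotes of the general participants, that is, of everyone but the market maker, and let $P=(pa+pb)/2$. Fix $K\ge1$. For $1\le i\le K$, let $a^i\ge0$ be the number of their sell orders at price $pb+i$, and $b^i\ge0$ the number of their buy orders at price $pa-i$. These $2K$ limits form the \emph{frame}. Each limit beyond the frame holds $a_\infty\ge1$ orders: it enters the frame with that volume and is reset to it on leaving. The spread is therefore at most $K+1$. When it equals $K+1$ we have $a=b=0$, and we call the book \emph{empty}.

The general participants generate three kinds of events.
\begin{itemize}
\item A market order executes the first order of the best opposite queue, whoever owns it. It has no effect on an empty book.
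\item A limit order joins the back of one of the $2K$ limits.
\item A cancellation removes one of their own orders from the frame.
\end{itemize}
Let $\Ec$ be the set of the $2K+2$ types of market and limit orders, and let $N^e$ count the events of type $e\in\Ec$. The memory of the flow is the vector $\xi\in\R_+^{\Ec}$ with
\[
d\xi^e_t=-\beta\xi^e_t\,dt+dN^e_t,\qquad\beta>0 .
\]
Let $q$ be the list of the volumes held at each limit of the frame by the general participants and, separately, by the market maker. It does not record ranks.

\medskip\noindent\textbf{(Harrivals)} Events of type $e\in\Ec$ have intensity $\mu^e(q)+(G\xi)_e$. The functions $\mu^e$ are positive and bounded, and $G$ is a nonnegative matrix with spectral radius less than $\beta$. The cancellation intensity at each limit is a function of $q$, lying between two fixed positive multiples of the general participants' volume at that limit. The cancelled order is drawn by an arbitrary rule that depends on the current queues.

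\medskip\noindent\textbf{(Hsym)} The dynamics are invariant under the exchange of the bid and ask sides.

\begin{remark}
Taking $G=0$ gives a Markov book with state-dependent intensities. The intensities may ignore the market maker, as in Section~3 of \citet{AHP20}, or depend on total volumes, as in their numerical tests. Assumption \textbf{(Hsym)} rules out a price trend, which would be an obvious source of quadratic profit.
\end{remark}

\subsection{Strategies of the market maker}

\noindent\textbf{(Hcontrol)} The market maker holds at most $\bar M\ge1$ unit orders on each side, inside the frame and at or behind the best quote. Immediately after each event, and only then, she may cancel orders and post new ones at the back of the queues. Orders that are no longer in the permitted range are withdrawn. She sends no market orders.

\medskip
In particular she has no order in an empty book. She may pay a fixed fee, or receive a fixed rebate, per executed lot. A strategy $\alpha$ may depend on the whole past and may be randomized.

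Let $X_t$ be her cash, $Y_t$ her inventory, and $N_t$ the number of events of all kinds in $(0,t]$. The \emph{state} $S_t$ consists of $(a,b)$, the limits and ranks of her orders, and $\xi$. It does not contain $X$, $Y$ or $P$. We write $\E^\alpha_s$ for the expectation from state $s$ under strategy $\alpha$. At each event, $Y$ changes by at most $1$ and $P$ by at most $K$.

The following lemma is proved in the appendix.

\begin{lemma}\label{lem:stab}
There are a function $W\ge1$ comparable to $1+|a|+|b|+|\xi|$, positive constants $\varepsilon,\delta,B,C,t_1$, and a probability $\nu$ under which the book is empty and $\xi$ is bounded, such that for every $s$ and $\alpha$,
\begin{align}
\E^\alpha_s\,e^{\varepsilon W(S_{t_1})}&\le e^{\varepsilon(W(s)/4+B)},\label{eq:drift}\\
\E^\alpha_s\,e^{\varepsilon(W(S_t)+N_t)}&\le Ce^{\varepsilon W(s)}\qquad\text{for }t\le t_1,\label{eq:count}\\
\PP^\alpha_s(S_{t_1}\in\cdot\,)&\ge\delta\,\nu\qquad\text{if }W(s)\le8B.\label{eq:minor}
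\end{align}
\end{lemma}

We choose the unit of time so that $t_1=1$, which does not affect \eqref{eq:intro}. A \emph{period} is an interval $(j,j+1]$ with $j$ an integer. Put $U=e^{\varepsilon W/2}$. Jensen's inequality and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:U}
\E^\alpha_sW(S_1)\le\tfrac14W(s)+B,\qquad
\E^\alpha_s\big[e^{\varepsilon N_1/4}U(S_1)\big]\le CU(s)^{3/4}\le\tfrac12U(s)+C .
\end{equation}
Hence $\E U(S_j)$, and every moment of $W(S_t)$ and of $n_j:=N_{j+1}-N_j$, is bounded uniformly in time and in the strategy. Moreover, by Markov's inequality and \eqref{eq:minor},
\begin{equation}\label{eq:recur}
\PP^\alpha_s(S_j\in\cdot\,)\ge\tfrac12\delta\,\nu\qquad\text{for all large }j .
\end{equation}
From now on, constants $C$ may depend on the model, the terminal penalty and the initial state $s$. They do not depend on the horizon, the initial inventory or the strategy.

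\section{The market-making problem and its long-horizon resolution}\label{sec:main}

Assumptions \textbf{(Harrivals)}, \textbf{(Hsym)} and \textbf{(Hcontrol)} are in force everywhere except in Section~\ref{sec:finite}.

\subsection{Definition of the problem}

We normalize $X_0=P_0=0$ and write $Y_0=y$. Let $L(Y_T)$ be the cash obtained by liquidating the inventory against the general participants' orders at time $T$. For $\eta\ge0$, define
\[
R_T=X_T+L(Y_T)-\eta Y_T^2,\qquad V(T,s,y)=\sup_\alpha\E^\alpha_s[R_T].
\]
Let $\Pi_t=X_t+Y_tP_t$ be the wealth marked at the mid-price. All prices in the frame are within $K+1$ ticks of $P$, so at every event
\begin{equation}\label{eq:wealth}
|\Delta\Pi_t-Y_{t-}\Delta P_t|\le C .
\end{equation}
Suppose that the frame holds $n$ orders on the side used for liquidation. The remaining $(|Y_T|-n)^+$ lots are traded at the rate of $a_\infty$ per tick, so
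\begin{equation}\label{eq:terminal}
R_T=\Pi_T-\bar\eta Y_T^2+O\big(|Y_T|\,W(S_T)\big),\qquad\bar\eta:=\eta+\frac1{2a_\infty}.
\end{equation}

\subsection{The ergodic problem and the main results}

For $\theta\in\R^2$, consider the problem with linear reward
\begin{equation}\label{eq:H}
\Hc(\theta)=\lim_{T\to\infty}\frac1T\sup_\alpha\E^\alpha_s\big[\theta_1(Y_T-Y_0)+\theta_2(P_T-P_0)\big].
\end{equation}
Write $\Delta_j=(Y_{j+1}-Y_j,\,P_{j+1}-P_j)$. The next result is also proved in the appendix.

\begin{proposition}\label{prop:erg}
The limit \eqref{eq:H} exists and does not depend on $s$. The function $\Hc$ is a seminorm on $\R^2$, and $\Hc(1,0)>0$. There are Borel functions $u_\theta$, positively homogeneous in $\theta$, such that
\begin{gather}
u_\theta(s)+\Hc(\theta)=\max_\alpha\E^\alpha_s\big[\theta\cdot\Delta_0+u_\theta(S_1)\big],\label{eq:bellman}\\
u_0=0,\qquad|u_\theta-u_{\theta'}|\le C|\theta-\theta'|\,W.\label{eq:lip}
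\end{gather}
\end{proposition}

Let $\alpha_\theta$ be a one-period strategy attaining the maximum in \eqref{eq:bellman}. We choose it to depend only on the direction of $\theta$. Put
\[
H(x)=\Hc(x,1),\qquad v=\Hc(1,0),\qquad m=\min_{x\in\R}H(x).
\]
The minimum is attained because $\big|H(x)-v|x|\big|\le H(0)$. The seminorm $\Hc$ is the support function of a compact convex set, which may be thought of as the set of long-run velocities of $(Y,P)$. In this set, $v$ is the largest speed of the inventory, and $m$ is the largest drift of the price that is compatible with zero net trading.

\begin{theorem}\label{thm:pos}
For every choice of the intensities, of $K$, of $a_\infty$ and of $\bar M$ allowed in Section~\ref{sec:model}, we have $m>0$.
\end{theorem}

We may therefore define
\[
x_*=-2\bar\eta,\qquad I(x)=\int_{x_*}^x\frac{dz}{H(z)^2},\qquad c=\frac1{2I(\infty)},\qquad k=\frac{2c}{v},
\]
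and, for $\tau\ge0$ and $y\in\R$,
\begin{equation}\label{eq:w}
w(\tau,y)=\inf_{x>x_*}\Big\{\frac{xy^2}{2}+\frac{\tau^2}{2I(x)}\Big\}.
\end{equation}

\begin{theorem}\label{thm:main}
For all $T\ge0$ and $y\in\mathbb Z$,
\[
|V(T,s,y)-w(T,y)|\le C(1+T+|y|).
\]
In particular $V(T,s,0)=cT^2+O(T)$, and $c\ge mv/12>0$ whatever the penalty $\eta$.

For integer $T$ and $y\ge0$, the following strategy is optimal up to $C(1+T+|y|)$.
\begin{itemize}
\item If $Y_j>0$, follow $\alpha_{(x,1)}$ during $(j,j+1]$, where $x$ is the unique solution of
\[
I(x)H(x)=\frac{T-j}{Y_j}.
\]
\item If $Y_j\le0$, follow $\alpha_\theta$ with $\theta=\big(k(T-j)+A_0|Y_j|,\,Y_j\big)$, where $A_0=\max(2\bar\eta,H(0)/v)$.
\end{itemize}
When $y=0$, this strategy satisfies $\|(cT^2-R_T)^+\|_2=O(T^{3/2})$.
\end{theorem}

The last statement implies that the reward exceeds $cT^2/2$ with probability $1-O(1/T)$.

\begin{remark}
The market maker moves the price even if no intensity depends on her, because a market order that hits her spares another order in the queue. By absorbing a sell order she cancels its long-run effect on the price, and that effect depends on the state of the book. She can stand first in line when the effect is large, and resell the lot to a buy order whose effect is small. The price then drifts upward with no net purchase, and any inventory she already holds gains value.
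\end{remark}

\begin{remark}
Since $\E N_T=O(T)$, the terminal reward cannot be bounded by a multiple of $N_T$ in this model, as is required in assumption (Hrewards) of \citet{AHP20}. Their fixed point theorem rests on a separate assumption of quadratic growth.
\end{remark}

\subsection{Proof of Theorem \ref{thm:pos}}

Suppose that $H(-\kappa)=0$ for some $\kappa\in\R$, and put $\theta=(-\kappa,1)$. Then $\Hc(\theta)=\Hc(-\theta)=0$. We show that market orders would then have the same impact $\kappa$ in several different books, and that this is impossible.

\medskip\noindent\emph{Step 1: all strategies perform equally from $\nu$.}
Let $M_j=P_j-\kappa Y_j+u_\theta(S_j)$. Fix a one-period strategy $\alpha$ and put $d(s)=\E^\alpha_s[M_0-M_1]$, which is nonnegative by \eqref{eq:bellman}. If $\alpha$ is repeated in every period, then
\[
\sum_{j<n}\E\,d(S_j)=\E[M_0-M_n].
\]
By \eqref{eq:bellman} for $-\theta$, the process $-P_j+\kappa Y_j+u_{-\theta}(S_j)$ is a supermartingale. Since $\E W(S_n)$ is bounded, the right side above is bounded in $n$. By \eqref{eq:recur} we conclude that $\nu(d)=0$. Hence $\E^\alpha_\nu[M_1]$ does not depend on $\alpha$.

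\medskip\noindent\emph{Step 2: reaching the head of a queue.}
For $i=1,2$, let $A_i$ be the book with spread $K$ in which the general participants have $i$ orders at the best bid and one order at the best ask. From the empty book, $A_i$ is reached through a buy limit order at the $K$-th limit, $a_\infty-1$ cancellations at the ask, and $i-1$ further buy limit orders. Let the market maker then post one order at the best bid. Suppose that a limit order at the best bid and a sell market order follow, $i$ times in turn. The general participants' book is again $A_i$, and her order is first in its queue. We call this finite list of events the \emph{script}.

Start from $\nu$. Consider the event that the book is empty at time $1/2$ and that the next events complete the script at a time $t<1$. We claim that, for some $\rho$, the law of $(t,\xi_t)$ on this event charges every subset of positive Lebesgue measure of
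\[
O_\rho=(1/2,1)\times(\rho,\infty)^{\Ec}.
\]
Indeed, during $(0,1/2)$ the book can receive any number of events of each type in $\Ec$, each limit order being cancelled before the next event. The times of these events have a positive joint density. With $n$ events of type $e$, their contribution to $\xi^e_{1/2}$ ranges over $(ne^{-\beta/2},n)$, and these intervals cover a half-line. So the law of $\xi_{1/2}$, on the event that the book is empty, charges every subset of positive measure of some $(\rho_0,\infty)^{\Ec}$. Given $\xi_{1/2}$, the times of the script have a positive joint density. Finally, $\xi_t$ equals $e^{-\beta(t-1/2)}\xi_{1/2}$ plus a bounded function of these times. The claim follows.

\medskip\noindent\emph{Step 3: head against back.}
Let $F(t,A,\xi)$ be the expectation of $P_1+u_\theta(S_1)$ when, at time $t$, the general participants' book is $A$, the memory is $\xi$, and the market maker stays out from then on. Here $A$ includes the absolute prices. The function $F$ is locally bounded, and raising all prices by one tick increases it by $1$.

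Consider two strategies. Both stay out until time $1/2$, take part in the script as long as the events follow it, and withdraw for good at the first event that departs from it or comes after it. On completion of the script, the first strategy keeps its order at the head. The second moves the order to the back of the same queue if $(t,\xi_t)$ belongs to a given Borel set.

The volumes, and hence the intensities, are the same in both positions. The next event has the same effect on $Y$ and on the general participants' book in both, unless it is a sell market order. In that case the head position buys one lot and leaves $A_i$ unchanged. The back position buys nothing, and $A_i$ becomes the book $A_i^-$ with one bid fewer.

Let $\xi_r=e^{-\beta(r-t)}\xi$. Along this curve, let $\lambda_r>0$ be the intensity of sell market orders and $\bar\lambda_r$ the total intensity. Let $\mathbf e$ be the unit vector that a sell market order adds to $\xi$. The conditional expectations of $M_1$ in the two positions differ by
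\[
D(t,\xi)=\int_t^1e^{-\int_t^r\bar\lambda}\,\lambda_r\,g(r,\xi_r+\mathbf e)\,dr+e^{-\int_t^1\bar\lambda}\,h(\xi_1),
\]
where
\[
g(r,\xi)=F(r,A_i,\xi)-\kappa-F(r,A_i^-,\xi)
\]
and $h$ is the difference between the values of $u_\theta$ in the two positions.

The Borel set is arbitrary, so Steps 1 and 2 show that $D=0$ almost everywhere on $O_\rho$. Along each curve $r\mapsto(r,\xi_r)$, the function $D$ is absolutely continuous, with derivative $\bar\lambda_rD-\lambda_rg(r,\xi_r+\mathbf e)$. Fubini's theorem in the coordinates $(t,e^{\beta t}\xi)$ then gives $g=0$ almost everywhere on $O_{\rho+1}$.

The same argument applies to an order at the best ask, where an execution lowers $Y$ by one. Let $A_i^+$ be $A_i$ with its best ask removed. For $\rho$ large and almost every $(t,\xi)\in O_\rho$, we obtain
\begin{equation}\label{eq:impact}
F(t,A_i,\xi)-F(t,A_i^-,\xi)=\kappa=F(t,A_i^+,\xi)-F(t,A_i,\xi),\qquad i=1,2.
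\end{equation}

\medskip\noindent\emph{Step 4: conclusion.}
Fix such a point $(t,\xi)$ and omit it from the notation. Place $A_1$ and $A_2$ at the quotes $(0,K)$. Then $A_2^-=A_1$, and $A_1^-$ is the empty book with quotes $(-1,K)$. Both $A_1^+$ and $A_2^+$ are the empty book with quotes $(0,K+1)$. Therefore $F(A_i^+)-F(A_1^-)=1$ for $i=1,2$. By \eqref{eq:impact} this difference equals $(i+1)\kappa$. So $2\kappa=1=3\kappa$, a contradiction. \qed

\subsection{Proof of Theorem \ref{thm:main}}

We first show that $w$ solves a Hamilton--Jacobi equation and has bounded second derivatives away from $y=0$, however irregular $H$ may be.

\begin{lemma}\label{lem:w}
The function $J=IH$ is an increasing bijection from $[x_*,\infty)$ to $[0,\infty)$. On the closed quadrant $\tau\ge0$, $y\ge0$, the function $w$ has a Lipschitz gradient, and
\begin{equation}\label{eq:HJ}
w_\tau=\Hc(w_y,y),\qquad w(0,y)=-\bar\eta y^2,\qquad w(\tau,0)=c\tau^2,\qquad w_y(\tau,0+)=k\tau .
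\end{equation}
For $y>0$ we have $w_y=y\,J^{-1}(\tau/y)$.
\end{lemma}

\begin{proof}
We have $J'=1/H+IH'$, and hence $dJ'=I\,dH'\ge0$ as measures. Thus $J'\ge1/H(x_*)>0$, which gives the first statement.

Let $\tau,y>0$. The derivative in $x$ of the expression in \eqref{eq:w} is $(y^2-\tau^2/J(x)^2)/2$, so its unique minimizer is $x=J^{-1}(\tau/y)$. The envelope theorem gives
\[
w_y=xy,\qquad w_\tau=\tau/I(x)=yH(x)=\Hc(w_y,y).
\]
The function $w_y$ is locally Lipschitz, and almost everywhere
\[
\partial_\tau w_y=\frac1{J'(x)},\qquad
\partial_yw_y=x-\frac{J(x)}{J'(x)}=\frac{x/H(x)+I(x)\big(xH'(x)-H(x)\big)}{J'(x)}.
\]
The functions $1/J'$, $x/H$ and $I$ are bounded on $[x_*,\infty)$. The vector $(H',H-xH')$ is a subgradient of the seminorm $\Hc$, so $|H-xH'|\le\Hc(0,1)$. Thus $w_y$ is Lipschitz on the quadrant, and so is $w_\tau=\Hc(w_y,y)$. The boundary values follow from $J(x_*)=0$ and from $J(x)\sim I(\infty)vx$ as $x\to\infty$.
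\end{proof}

The next lemma transfers inequalities for this equation to the order book. Let $f(\tau,y)$ be a function with a locally Lipschitz gradient. Given a strategy and an integer horizon $T$, put
\[
\tau_j=T-j,\qquad\theta_j=\big(f_y(\tau_j,Y_j),\,Y_j\big),\qquad Z_j=\Pi_j+f(\tau_j,Y_j)+u_{\theta_j}(S_j).
\]
By \eqref{eq:bellman} we can write
\begin{equation}\label{eq:gap}
\theta_j\cdot\Delta_j+u_{\theta_j}(S_{j+1})-u_{\theta_j}(S_j)=\Hc(\theta_j)-d_j+\zeta_j .
\end{equation}
Here $d_j\ge0$ is known at time $j$, and it vanishes if $\alpha_{\theta_j}$ is followed during $(j,j+1]$. The $\zeta_j$ are martingale differences, with $\|\zeta_j\|_2\le C\|\theta_j\|_4$.

\begin{lemma}\label{lem:step}
Let $\Lambda_j$ be the Lipschitz constant of $\nabla f$ on $[\tau_j-1,\tau_j]\times[Y_j-n_j,Y_j+n_j]$. Then
\[
Z_{j+1}-Z_j=\Hc(\theta_j)-f_\tau(\tau_j,Y_j)-d_j+\zeta_j+r_j,\qquad|r_j|\le C(1+\Lambda_j)\big(n_j+W(S_{j+1})\big)^2 .
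\]
\end{lemma}

\begin{proof}
By \eqref{eq:wealth}, $\Pi_{j+1}-\Pi_j=Y_j(P_{j+1}-P_j)+O(n_j^2)$. By Taylor's formula, the increment of $f$ is
\[
f_y(\tau_j,Y_j)(Y_{j+1}-Y_j)-f_\tau(\tau_j,Y_j)+O\big(\Lambda_j(1+n_j)^2\big).
\]
Also $|\theta_{j+1}-\theta_j|\le(1+\Lambda_j)(1+n_j)$. By \eqref{eq:lip}, replacing $u_{\theta_{j+1}}(S_{j+1})$ with $u_{\theta_j}(S_{j+1})$ therefore costs at most $C(1+\Lambda_j)(1+n_j)W(S_{j+1})$. Add these three estimates and use \eqref{eq:gap}.
\end{proof}

We now prove the theorem in four steps.

\medskip\noindent\emph{Step 1: reduction to integer horizons.}
Every moment norm of $Y_t$, $t\le T$, is $O(1+T+|y|)$. By \eqref{eq:wealth} and \eqref{eq:terminal}, $R_T$ differs from $\Pi_{\lfloor T\rfloor}-\bar\eta Y_{\lfloor T\rfloor}^2$ by $O(1+T+|y|)$ in $L^2$. Lemma~\ref{lem:w} gives $|\nabla w|\le C(\tau+|y|)$. We may therefore assume that $T$ is an integer and that the reward is $\Pi_T-\bar\eta Y_T^2$. For both test functions below we have $|\theta_j|\le C(T+|Y_j|)$. So the terms $u_{\theta_0}(S_0)$ and $u_{\theta_T}(S_T)$ are also $O(1+T+|y|)$ in $L^2$.

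\medskip\noindent\emph{Step 2: lower bound.}
By symmetry we may take the initial inventory nonnegative. Let $f=w$ for $y\ge0$, and
\[
f(\tau,y)=c\tau^2+k\tau y-\tfrac12A_0y^2\qquad\text{for }y<0 .
\]
By Lemma~\ref{lem:w}, $\nabla f$ is globally Lipschitz. Also $f(0,y)\le-\bar\eta y^2$. For $y<0$,
\[
\Hc(f_y,y)\ge v(k\tau+A_0|y|)-H(0)|y|\ge2c\tau\ge f_\tau ,
\]
and for $y\ge0$ we have $\Hc(f_y,y)=f_\tau$. The strategy in the theorem follows $\alpha_{\theta_j}$ in each period, so $d_j=0$. Lemma~\ref{lem:step} gives
\[
Z_T\ge Z_0+\sum_{j<T}\zeta_j+\sum_{j<T}r_j,\qquad\|r_j\|_2\le C .
\]
Taking expectations, we find $\E R_T\ge w(T,y)-C(1+T+|y|)$. When $y=0$ we have $\|\zeta_j\|_2\le CT$, and hence $\|\sum_j\zeta_j\|_2\le CT^{3/2}$. This proves the last statement of the theorem.

\medskip\noindent\emph{Step 3: upper bound.}
The even function $w$ has a corner of size $2k\tau$ at $y=0$. We round it off over a fixed number $\ell\ge\max(1,8/\varepsilon)$ of lots. In this step the constants do not depend on $\ell$. Put
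\[
g(y)=e^{-|y|/\ell},\qquad g_j=g(Y_j),\qquad f(\tau,y)=w(\tau,y)+k\tau\ell\,g(y).
\]
For $y>0$ we have $f_y=w_y-k\tau g$, which vanishes at $y=0$. So $\nabla f$ is continuous, and
\[
\Lambda_j\le C+C\ell^{-1}\tau_j\,g_j\,e^{n_j/\ell}.
\]
By \eqref{eq:U}, it follows that
\begin{equation}\label{eq:rj}
\E|r_j|\le C+C\ell^{-1}\tau_j\,\E[g_jU(S_j)].
\end{equation}

The rounding also creates slack in the equation. Let $y\ge0$. By Lemma~\ref{lem:w}, $|w_y-k\tau|\le Cy$. Therefore $\Hc(w_y-k\tau,y)\le Cy$ and $\Hc(w_y,y)\ge2c\tau-Cy$. Using the convexity of $\Hc$ and $f_\tau\ge w_\tau=\Hc(w_y,y)$, we get
\begin{equation}\label{eq:slack}
\Hc(f_y,y)-f_\tau\le g\,\big(\Hc(w_y-k\tau,y)-\Hc(w_y,y)\big)\le-2c\tau g+C\ell .
\end{equation}
The final bound holds for $y<0$ as well, since $f$ is even in $y$ and $\Hc$ is even.

It remains to compare the error \eqref{eq:rj} with the slack \eqref{eq:slack}. Since $g_{j+1}\le g_je^{n_j/\ell}$, inequality \eqref{eq:U} gives
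\[
\E[g_{j+1}U(S_{j+1})]\le\tfrac12\E[g_jU(S_j)]+C\,\E g_j .
\]
Multiply by $\tau_{j+1}\le\tau_j$ and sum over $j$:
\[
\sum_{j<T}\tau_j\E[g_jU(S_j)]\le2TU(s)+C\sum_{j<T}\tau_j\E g_j .
\]
Lemma~\ref{lem:step} now shows that, for every strategy,
\[
\E Z_T-Z_0\le C\ell T+\Big(\frac C\ell-2c\Big)\sum_{j<T}\tau_j\E g_j .
\]
Fix $\ell$ so large that the bracket is negative. Since $f(0,y)=-\bar\eta y^2$ and $f(T,y)\le w(T,y)+k\ell T$, the upper bound follows.

\medskip\noindent\emph{Step 4: size of $c$.}
Let $H(x_0)=m$. The triangle inequality for $\Hc$ gives $H(x)\ge\max(m,\,v|x-x_0|-m)$. Therefore $\int_\R H^{-2}\le6/(mv)$, and $c\ge mv/12$. \qed

\section{Shape of the optimal strategies}\label{sec:shape}

In this section the initial inventory is zero. For $r\in(0,1]$, define $x(r)$ by $I(x(r))=(1-r)I(\infty)$, and put
\[
\bar y(r)=\frac{2c}{H(x(r))},\qquad\bar p(r)=k-x(r)\,\bar y(r).
\]
The function $x$ decreases from $+\infty$ to $x_*$ and satisfies $x'=-H(x)^2/(2c)$. Both $\bar y$ and $\bar p$ extend continuously to $r=0$, with value $0$.

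\begin{theorem}\label{thm:shape}
For each $T$, choose any strategy with $\E R_T\ge V(T,s,0)-o(T^2)$. Then, as $T\to\infty$,
\[
\min_{\sigma=\pm1}\ \sup_{0\le r\le1}\Big|\frac1T\big(Y_{rT},P_{rT}\big)-\sigma\big(\bar y(r),\bar p(r)\big)\Big|\longrightarrow0\qquad\text{in probability.}
\]
\end{theorem}

\begin{proof}
As before, we may take $T$ to be an integer.

\medskip\noindent\emph{Step 1: a completed square.}
We use the test function
\begin{equation}\label{eq:calib}
f(\tau,y)=\tfrac12\,x(1-\tau/T)\,y^2+cT\tau .
\end{equation}
It satisfies $f(0,y)=-\bar\eta y^2$ and, with $r=1-\tau/T$,
\begin{equation}\label{eq:square}
\Hc(f_y,y)-f_\tau=-\frac{H(x(r))^2}{4cT}\big(|y|-T\bar y(r)\big)^2 .
\end{equation}
Fix $r_0\in(0,1)$ and put $j_0=\lceil r_0T\rceil$. For $j\ge j_0$ we have $\Lambda_j\le C_{r_0}(1+(|Y_j|+n_j)/T)^2$, so the remainders in Lemma~\ref{lem:step} have total expectation at most $C_{r_0}T$.

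Since $H$ grows linearly, $x(r)\le C/r$. Also $\E|\Pi_{j_0}|+\E Y_{j_0}^2\le Cj_0^2$. Hence $\E Z_{j_0}\le cT^2+Cr_0T^2+o(T^2)$. On the other hand, $\E Z_T\ge cT^2-o(T^2)$ by assumption and Theorem~\ref{thm:main}. Lemma~\ref{lem:step} yields
\[
\sum_{j_0\le j<T}\E\Big[\frac{m^2}{4cT}\big(|Y_j|-T\bar y(j/T)\big)^2+d_j\Big]\le Cr_0T^2+o(T^2).
\]
The summands are nonnegative and do not depend on $r_0$, and $r_0$ is arbitrary. So the left side is in fact $o(T^2)$ for each fixed $r_0$.

\medskip\noindent\emph{Step 2: the inventory.}
Interpolate $(Y_j,P_j)/T$ linearly between the times $j/T$. The increment over $[r,r']$ has $L^2$ norm at most $C|r'-r|$, so these processes are tight in $C([0,1];\R^2)$. They are within $C\max_jn_j/T$ of the uninterpolated ones, and this tends to zero in probability. By Step 1, every limit point $(\mathsf y,\mathsf p)$ satisfies $|\mathsf y|=\bar y$. Since $\bar y>0$ on $(0,1]$, we have $\mathsf y=\sigma\bar y$ for a random sign $\sigma$.

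\medskip\noindent\emph{Step 3: the price.}
Fix $r_0$. With probability tending to one, $Y_j$ keeps a constant sign $\sigma_T$ for $j_0\le j\le T$, and $|Y_j|\ge T/C_{r_0}$ there. Divide \eqref{eq:gap} by $|Y_j|$ and write $x_j=x(j/T)$. On that event, homogeneity gives
\[
\sigma_T\,(x_j,1)\cdot\Delta_j+u_{\sigma_T(x_j,1)}(S_{j+1})-u_{\sigma_T(x_j,1)}(S_j)=H(x_j)-\frac{d_j}{|Y_j|}+\frac{\zeta_j}{|Y_j|}.
\]
Consider partial sums starting at $j_0$. The terms in $u$ telescope up to $o(T)$ in probability, by \eqref{eq:lip} and $|x_{j+1}-x_j|\le C_{r_0}/T$. The terms in $d_j$ contribute $o(T)$ in probability, by Step 1. The variables $\mathbf 1_{\{Y_j\ne0\}}\zeta_j/|Y_j|$ are martingale differences bounded in $L^2$, so they contribute $o(T)$ as well.

Summing by parts and passing to the limit, we obtain $\sigma(d\mathsf p+x\,d\mathsf y)=H(x)\,dr$ on $[r_0,1]$. Since $\bar p'=H(x)-x\bar y'$ and $r_0$ is arbitrary, $\mathsf p=\sigma\bar p$.
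\end{proof}

\begin{remark}
The position grows while $x(r)$ lies to the right of the minimizers of $H$. If $\eta$ is large enough, it peaks at $2cT/m$ lots and then decreases. The limit curve satisfies $\Hc(k-\bar p,\bar y)=2c$, so it is an arc of a sphere of the norm $\Hc$. This has a geometric explanation. The gain $\int Y\,dP$ is an area in the inventory-price plane, and the time needed to trace a curve is its length in the norm dual to $\Hc$. The limit problem is thus Dido's problem in a normed plane, and the arc belongs to the isoperimetrix of \citet{B47}.
\end{remark}

\begin{remark}
The function $w$ does not depend on the fee. By Theorem~\ref{thm:shape}, a nearly optimal strategy trades at least a constant times $T$ lots, so lowering the fee raises $V$ by an amount of order $T$. The remainder in Theorem~\ref{thm:main} therefore cannot be $o(T)$ for two different fees.
\end{remark}

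\section{Model extensions}\label{sec:ext}

\subsection{Running inventory penalty}

A running penalty is the usual device for keeping the inventory near zero. For $\gamma\in(0,1]$ and zero initial inventory, let
\[
V_\gamma(T)=\sup_\alpha\E^\alpha_s\Big[R_T-\gamma\int_0^TY_t^2\,dt\Big],\qquad y_\gamma=\frac m{2\gamma}.
\]

\begin{theorem}\label{thm:run}
There is a constant $C$, independent of $\gamma$, such that
\[
\frac{m^2}{4\gamma}-C\gamma^{-1/3}\le\liminf_{T\to\infty}\frac{V_\gamma(T)}T\le\limsup_{T\to\infty}\frac{V_\gamma(T)}T\le\frac{m^2}{4\gamma}+C .
\]
Strategies that are optimal up to $o(T)$ satisfy
\[
\limsup_{T\to\infty}\frac1T\sum_{j<T}\E\big(|Y_j|-y_\gamma\big)^2\le C\gamma^{-4/3}.
\]
\end{theorem}

For small $\gamma$, the optimal inventory is thus concentrated near $\pm y_\gamma$ and not near zero.

\begin{proof}
The penalty over $(j,j+1]$ equals $\gamma Y_j^2+O(\gamma|Y_j|n_j+\gamma n_j^2)$. We write the proof for integer $T$. A final incomplete period adds only terms of the same kind as the terminal terms below.

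\medskip\noindent\emph{Step 1: upper bound.}
Take $f(y)=x_0y^2/2$, where $H(x_0)=m$, and put $e_j=|Y_j|-y_\gamma$. Then
\[
\Hc(\theta_j)-\gamma Y_j^2=m|Y_j|-\gamma Y_j^2=\frac{m^2}{4\gamma}-\gamma e_j^2 .
\]
The remainder $r_j$ and the error in the penalty have expectation at most $C+C\gamma\|e_j\|_2\le C'+\frac\gamma2\E e_j^2$. The terminal terms are at most $C_\gamma(1+\E e_T^2)$. Comparing $e_T$ with its last $n=\lfloor T^{1/4}\rfloor$ predecessors gives
\[
\E e_T^2\le\frac2n\sum_{j<T}\E e_j^2+Cn^2 .
\]
By Lemma~\ref{lem:step}, for large $T$ every strategy therefore earns at most
\begin{equation}\label{eq:runup}
T\Big(\frac{m^2}{4\gamma}+C\Big)-\frac\gamma4\sum_{j<T}\E e_j^2+o(T).
\end{equation}

\medskip\noindent\emph{Step 2: lower bound.}
Now put $e=y-y_\gamma$ and $e_j=Y_j-y_\gamma$. Define $f$ by $f(y_\gamma)=0$ and
\[
f'(y)=-A_1\big(\gamma^{-1/3}e+\gamma e|e|\big).
\]
We claim that, for $A_1$ large and independent of $\gamma$,
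\begin{equation}\label{eq:runlow}
\Hc(f',y)-\gamma y^2\ge\frac{m^2}{4\gamma}+\gamma e^2-2\gamma^{-1/3}.
\end{equation}
If $|e|\le\gamma^{-2/3}$, this follows from $\Hc(f',y)\ge m|y|\ge my$. Otherwise $|y|\le(1+m/2)\gamma^{-1/3}|e|$, and for large $A_1$ we get
\[
\Hc(f',y)\ge v|f'|-H(0)|y|\ge my+2\gamma e^2,
\]
which again gives \eqref{eq:runlow}.

Follow $\alpha_{\theta_j}$ in each period. Since $\Lambda_j\le C(\gamma^{-1/3}+\gamma|e_j|+\gamma n_j)$, the errors in period $j$ have expectation at most $C\gamma^{-1/3}+\gamma\E e_j^2$. The second term is absorbed by \eqref{eq:runlow}. Finally,
\[
R_T-Z_T\ge\tfrac13A_1\gamma|e_T|^3-C_\gamma(1+e_T^2)W(S_T)\ge-C'_\gamma W(S_T)^3,
\]
and the last variable has bounded expectation. This proves the lower bound. Combined with \eqref{eq:runup}, it gives the statement on the inventory.
\end{proof}

\subsection{Other order book simulators}\label{sec:finite}

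The leading term in \eqref{eq:intro} does not depend on the conventions of Section~\ref{sec:model}. Consider any controlled continuous-time Markov chain with finitely many states and actions. Suppose that it carries processes $Y$, $P$ and $\Pi$, started at zero, that move only at its jumps. The jumps of $(Y,P)$ are bounded, their joint law with the next state is determined by the state and the action, and \eqref{eq:wealth} holds. This allows books with bounded queues in which the market maker sets the quotes or sends market orders.

\medskip\noindent\textbf{(Hfinite)} The model has a symmetry that reverses the signs of $Y$ and $P$. From the initial state, the market maker can keep $Y=0$. From each state, she can reach any other in finite expected time.

\begin{proposition}\label{prop:finite}
Under \textbf{(Hfinite)}, the limit \eqref{eq:H} exists. For every $\bar\eta\ge0$,
\[
\lim_{T\to\infty}\frac1{T^2}\sup_\alpha\E^\alpha_s\big[\Pi_T-\bar\eta Y_T^2\big]=\Big(2\int_{-2\bar\eta}^\infty\frac{dx}{H(x)^2}\Big)^{-1},
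\]
where the right side is zero if the integral diverges.
\end{proposition}

\begin{proof}
Let $h_t(s,\theta)$ be the supremum in \eqref{eq:H} at horizon $t$. From $s$ she can travel to $s'$ and then imitate any strategy from $s'$. Since the jump rates are bounded, $|h_t(s,\theta)-h_t(s',\theta)|\le C|\theta|$. Hence $t\mapsto h_t(s,\theta)$ is additive up to $C|\theta|$, and the subadditive lemma gives
\[
h_t(s,\theta)=t\Hc(\theta)+O(|\theta|).
\]
As before, $\Hc$ is a seminorm.

Repeat the expansion of Lemma~\ref{lem:step} over periods of length $n=\lfloor\sqrt T\rfloor$, without the functions $u_\theta$, and with the last display in place of \eqref{eq:bellman}. For each of the two test functions used next, a period contributes an expected error $O(T+n^2)$. The total error is $O(T^{3/2})$.

If the integral converges, then $v>0$ and $H>0$ on $[x_*,\infty)$, because $H$ is Lipschitz. This is all that Lemma~\ref{lem:w} requires, and the test function of Step 2 in the proof of Theorem~\ref{thm:main} gives the lower bound. If the integral diverges, she keeps $Y=0$.

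For the upper bound, replace $\Hc$ by the larger norm $\Hc(\theta)+\epsilon|\theta|$, and let $c_\epsilon$ be the corresponding constant. Use the test function \eqref{eq:calib} built from this norm, from time $r_0T$ on. By \eqref{eq:square}, every strategy earns at most $(c_\epsilon+C_\epsilon r_0)T^2+o(T^2)$. Let $r_0\to0$, and then let $\epsilon\to0$ by monotone convergence.
\end{proof}

In this generality we do not claim that the limit is positive.

\section*{Conclusion}

We have determined the value of market making in a symmetric finite-frame order book, with Markov or exponential Hawkes arrivals, up to a term of the same order as the spread revenue. The leading term is quadratic in the horizon, positive under all our assumptions, and earned by moving the price against a large position. At long horizons, any algorithm that nearly maximizes expected wealth in such a simulator must therefore behave in this way. The number $m$ offers a test for the effect, since it comes from an ergodic problem with no inventory variable.

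Our proof that $m>0$ gives no useful numerical bound. The size of $m$ in calibrated models, and hence the horizon at which the quadratic term overtakes the spread revenue, remains to be measured.

\appendix
\section{Proofs of Lemma \ref{lem:stab} and Proposition \ref{prop:erg}}

\begin{proof}[Proof of Lemma \ref{lem:stab}]
\emph{Step 1: moment bounds.}
Let $n=|a|+|b|$ be the general participants' volume in the frame. An event of a type in $\Ec$ increases $n$ by at most $1+Ka_\infty$, and a cancellation decreases it by at least $1$. Put $c_0=3+2Ka_\infty$ and
\[
\omega=(\beta-G^\top)^{-1}\big(\mathbf 1+c_0G^\top\mathbf 1\big),\qquad W=1+2n+\omega\cdot\xi .
\]
The vector $\omega$ is positive, by the condition on the spectral radius. The jump of $W+N$ is at most $\omega_e+c_0$ at an event of type $e$, and at most $-1$ at a cancellation. Between events, $W$ decreases at rate $\beta\,\omega\cdot\xi$.

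By the choice of $\omega$,
\[
(G\xi)\cdot(\omega+c_0\mathbf 1)-\beta\,\omega\cdot\xi=-\mathbf 1\cdot\xi .
\]
So the drift computed with these upper bounds on the jumps is at most $b_0-a_0W$, for some $a_0,b_0>0$. The total intensity is at most $CW$, and $e^z-1\le z+z^2$ for $|z|\le1$. Hence there is $\varepsilon>0$ with the following property. For $0<\varepsilon'\le\varepsilon$ and any strategy, each of the processes $e^{\varepsilon'(W+N)}$ and $e^{\varepsilon'W}$ has drift at most $\varepsilon'(b_0-a_0W/2)$ times its value.

It follows that $e^{\varepsilon(W(S_t)+N_t)-\varepsilon b_0t}$ is a nonnegative local supermartingale. This excludes explosion and gives \eqref{eq:count}. With $\varepsilon_t=\varepsilon e^{-a_0(t_1-t)/2}$, the same is true of
\[
\exp\Big(\varepsilon_tW(S_t)-b_0\int_0^t\varepsilon_r\,dr\Big),\qquad t\le t_1 .
\]
This gives \eqref{eq:drift} with $B=2b_0/a_0$, for every $t_1$ such that $e^{-a_0t_1/2}\le1/4$.

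\medskip\noindent\emph{Step 2: minorization.}
Let $W(s)\le8B$ and $t_1>2$. Consider the following paths.
\begin{itemize}
\item During $(0,1]$ only cancellations occur, and they empty the book.
\item Nothing happens during $(1,t_1-1]$.
\item The last unit of time is cut into equal intervals, one for each $e\in\Ec$. One event of type $e$ occurs at a time $\tau_e$ in the first half of its interval. If it is a limit order, it is cancelled in the second half. Nothing else occurs.
\end{itemize}
The market maker cannot prevent any of these events, and the book is empty at time $t_1$. Along these paths the total intensity is bounded above and the intensities of the prescribed events are bounded below, uniformly in $s$ and $\alpha$. So the times $(\tau_e)$ have a joint density bounded below.

We have $\xi^e_{t_1}=e^{-\beta(t_1-\tau_e)}+e^{-\beta t_1}\xi^e_0$. For $t_1$ large, the second term is uniformly small. The law of $\xi_{t_1}$ on these paths then has a density bounded below on a box that does not depend on $s$ or $\alpha$. Take for $\nu$ the law under which the book is empty and $\xi$ is uniform on this box.
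\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:erg}]
\emph{Step 1: the one-period operator.}
For Borel $f$ with $|f|\le CW$, let
\[
\Tc_\theta f(s)=\sup_\alpha\E^\alpha_s[\theta\cdot\Delta_0+f(S_1)].
\]
Indexed by events, this is a total reward Markov decision problem with a Borel state space and finite action sets. In such a problem, if the expected absolute reward collected after step $n$ is finite and tends to zero uniformly over strategies, then the value is Borel and is attained by a Borel stationary policy \citep[Chapter~7]{BR11}. The condition holds here by \eqref{eq:count}.

\medskip\noindent\emph{Step 2: contraction.}
We follow \citet{HM11}. Put $\varpi=\delta/(2B)$ and
\[
[f]=\sup_{s,s'}\frac{|f(s)-f(s')|}{2+\varpi W(s)+\varpi W(s')}.
\]
Let $[f]\le1$. After subtracting the constant $\sup(f-1-\varpi W)$, we have $|f|\le1+\varpi W$. Take two states $s,s'$ and two strategies $\alpha,\alpha'$, and write $\Sigma=W(s)+W(s')$. By \eqref{eq:U},
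\[
\big|\E^\alpha_sf(S_1)-\E^{\alpha'}_{s'}f(S_1)\big|\le2+\varpi\Sigma/4+\delta .
\]
If $\Sigma\le8B$, the two laws share the part $\delta\nu$, and the bound improves by $2\delta$. If $\Sigma>8B$, then $\varpi\Sigma>4\delta$, and the bound is at most $2+\varpi\Sigma/2$. In both cases it is at most $\varrho\,(2+\varpi\Sigma)$, for a constant $\varrho<1$.

Bound $\Tc_\theta f-\Tc_{\theta'}g$ from above at $s$ with a maximizer for the first term, and from below at $s'$ with a maximizer for the second. Since $\E^\alpha_s|\Delta_0|\le CW(s)$, we obtain
\[
[\Tc_\theta f-\Tc_{\theta'}g]\le\varrho\,[f-g]+C|\theta-\theta'|.
\]
So $\Tc_\theta$ has a unique fixed point $u_\theta$ modulo constants, and $[u_\theta-u_{\theta'}]\le C|\theta-\theta'|/(1-\varrho)$. Normalize $u_\theta$ to vanish at one fixed state. This gives \eqref{eq:lip}, and \eqref{eq:bellman} with some constant $\Hc(\theta)$. Uniqueness gives the homogeneity.

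\medskip\noindent\emph{Step 3: properties of $\Hc$.}
Iterating \eqref{eq:bellman} identifies the constant $\Hc(\theta)$ with the limit \eqref{eq:H}. As a limit of suprema of linear forms, $\Hc$ is convex and positively homogeneous. It is even by \textbf{(Hsym)}, so it is a seminorm.

Finally, let the market maker post bids only. From an empty book, suppose that a buy limit order arrives and she joins it. If another buy limit order at that price and two sell market orders follow, she buys one lot. From $\nu$, this has positive probability within one period. By \eqref{eq:recur} she can therefore buy at a positive rate, and $\Hc(1,0)>0$.
\end{proof}

\end{document}
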